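# A SHORT CONVERGENCE PROOF FOR THE ENCLOSING METHODS OF ALEFELD, POTRA, AND SHI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem for the two root-enclosing algorithms published by Alefeld, Potra, and Shi in 1993. If a nonterminating run converges to a simple zero of a $C^3$ function, the diameters of the enclosing intervals have R-order at least $1+\sqrt2$ and $2+\sqrt5$, respectively, and an iteration eventually costs two, respectively three, function values. The proof rests on one exact formula, which gives the distance from each inner Newton iterate to the zero of the function itself. The zeros of the interpolating quadratics are never introduced, and a single induction covers both algorithms and the family to which they belong.

## 1. Introduction

In [2], Alefeld, Potra, and Shi introduced a family of methods for enclosing a zero of a function $f$ with $f(a)f(b)<0$. An iteration of the $k$th method consists of $k$ quadratic interpolation stages, a secant step of double length and, if necessary, a bisection. Unless it meets a zero exactly, the method generates nested intervals $[a_n,b_n]$ whose diameters $\varepsilon_n=b_n-a_n$ tend to zero. Suppose that $f$ is of class $C^3$ and that the common point $x_*$ of these intervals is a simple zero. The main result of [2] is that the final bisection is eventually skipped and that

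$$\varepsilon_{n+1}\le L\,\varepsilon_n^{2k}\,\varepsilon_{n-1},\qquad n=2,3,\ldots. \tag{1}$$

This is proved there for $k=1$ and $k=2$ (Theorems 4.3 and 4.5), and stated for general $k$ in §6. It yields the efficiency indices $1.5537\ldots$ and $1.618\ldots$.

The double secant step goes back to Alefeld and Potra [1]. The later papers [3] and [8] reach higher indices with other algorithms, based on inverse interpolation. The only earlier proof of (1) that we know is the one in [2]. It introduces the exact zero $z$ of each interpolating quadratic, bounds the distance from the Newton iterates to $z$, bounds $f(z)$ by one argument in the first stage and by another in the second, and combines these bounds. Two of its steps are quoted from [1].

In the present paper the detour through $z$ is removed. Put the origin at $x_*$. If $P$ interpolates $f$ at $p,q,d$, then a Newton step for $P$ is exactly

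$$r\longmapsto\frac{f[p,q,d]\,r^2-f[p,q,d,0]\,pqd}{P'(r)}. \tag{2}$$

Thus the error is squared, up to a term proportional to the product of the errors of the three nodes. This one formula handles every Newton step of every stage.

The algorithms and the theorem belong to the authors of [2], and our treatment of the secant step follows [1, 2]. Evaluating the interpolation remainder at the root is the classical device for the secant method and Muller's method [5, 10]. Sidi [9] gives a related closed formula for the error of a single Newton-like step whose slope comes from an interpolating polynomial. Our contribution is the use of (2) for the whole inner iteration.

Sections 2 and 3 state the algorithms and check that they are well defined. The proof of (1) is in §4, and §5 compares it with the original proof. No result of [1] or [2] is assumed.

## 2. Preliminary subroutines and a lemma

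The algorithms store three points $p,q,d$, with $p<q$, $f(p)f(q)<0$, and $d\notin[p,q]$. The polynomial interpolating $f$ at these points is

$$P(x)=f(p)+f[p,q](x-p)+A(x-p)(x-q),\qquad A=f[p,q,d].$$

We use two textbook facts about divided differences at distinct points [4, Chapter 3]:

$$f(x)-P(x)=f[p,q,d,x]\,(x-p)(x-q)(x-d), \tag{3}$$

and, if $f$ is of class $C^m$ on the smallest interval containing $x_0,\ldots,x_m$,

$$f[x_0,\ldots,x_m]=f^{(m)}(\xi)/m!\quad\text{for some $\xi$ in that interval.} \tag{4}$$

The two subroutines of [2] act on the stored points as follows.

**Subroutine** *bracket*$(c)$, for $c\in(p,q)$.

- Evaluate $f(c)$, and stop if $f(c)=0$.
- Replace $(p,q,d)$ by $(p,c,q)$ if $f(p)f(c)<0$, and by $(c,q,p)$ otherwise. □

After this call the three stored points are $c$ and the two old endpoints, and $c$ is an endpoint of the new interval.

**Subroutine** *Newton-Quadratic*$(m)$.

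- Set $r_0=p$ if $Af(p)>0$, and $r_0=q$ otherwise.
- For $i=1,\ldots,m$ set $r_i=r_{i-1}-P(r_{i-1})/P'(r_{i-1})$.
- Return $r_m$. □

The following lemma serves only to show that the output may be passed to *bracket*. Its proof is the classical tangent argument for convex functions.

**Lemma 2.1.** *The iterates $r_1,r_2,\ldots$ are defined and lie in $(p,q)$.*

*Proof.* If $A=0$, they all equal the zero of the secant line $P$. Otherwise we may assume $A>0$, replacing $f$ by $-f$ if necessary. Then $P(r_0)>0>P(s)$, where $s$ is the endpoint other than $r_0$. Suppose that $r_{i-1}\in[p,q]$ and $P(r_{i-1})>0$. The tangent to $P$ at $r_{i-1}$ is $P(x)-A(x-r_{i-1})^2$, which is positive at $r_{i-1}$ and negative at $s$. Hence its zero $r_i$ lies strictly between these two points, and $P(r_i)=A(r_i-r_{i-1})^2>0$. The lemma follows by induction. □

## 3. Algorithms

Fix an integer $k\ge1$ and a parameter $\mu\in(0,1)$.

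**Algorithm $E_k$.**

1. Set $(p,q)=(a_1,b_1)=(a,b)$ and call *bracket*$(a-f(a)/f[a,b])$.

For $n=2,3,\ldots$ do:

2. Record $(a_n,b_n,d_n)=(p,q,d)$.
3. For $j=1,\ldots,k$ (stage $j$): set $c_j=$ *Newton-Quadratic*$(j+1)$ and call *bracket*$(c_j)$.
4. Set $u=p$ if $|f(p)|<|f(q)|$, and $u=q$ otherwise. Set $v=u-2f(u)/f[p,q]$.
5. If $|v-u|\le(q-p)/2$, call *bracket*$(v)$. Otherwise call *bracket*$((p+q)/2)$.
6. If $q-p\ge\mu(b_n-a_n)$, call *bracket*$((p+q)/2)$. □

Apart from notation, $E_1$, $E_2$, and $E_k$ are Algorithms 1, 2, and 3 of [2]. As in that paper, $[\hat a_n,\hat b_n]$ denotes the interval $[p,q]$ after step 5. Each call of *bracket* costs one function value, and an iteration needs no others.

**Theorem 3.1.** *Let $f$ be a real function on $[a,b]$ with $f(a)f(b)<0$. Then $E_k$ is well defined. If it does not stop, the intervals $[a_n,b_n]$ are nested and shrink to a point $x_*$, and $d_n\in[a_{n-1},b_{n-1}]$ for $n\ge2$. If $f$ is continuous at $x_*$, then $f(x_*)=0$.*

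*Proof.* We check that *bracket* always receives an interior point. This is clear for step 1 and for the midpoints, and Lemma 2.1 covers step 3. The step from $u$ to $v$ points into $[p,q]$, since $(u+v)/2$ is the zero of the secant line, and it is accepted only if its length is at most $(q-p)/2$.

The intervals are therefore nested, and step 6 ensures $\varepsilon_{n+1}\le\max\{\mu,\frac12\}\,\varepsilon_n$ for $n\ge2$. The point $d_n$ was discarded as an endpoint of a subinterval of $[a_{n-1},b_{n-1}]$. Finally, continuity at $x_*$ gives $f(x_*)^2=\lim f(a_n)f(b_n)\le0$. □

## 4. Convergence results

**Theorem 4.1.** *Let $f(a)f(b)<0$, and suppose that $E_k$ does not stop. Assume that $f$ is three times continuously differentiable near the limit point $x_*$ and that $f'(x_*)\ne0$. Then there is an $L>0$ such that*

$$b_{n+1}-a_{n+1}\le L\,(b_n-a_n)^{2k}(b_{n-1}-a_{n-1}),\qquad n=2,3,\ldots.$$

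*Moreover, for all large $n$ we have $[a_{n+1},b_{n+1}]=[\hat a_n,\hat b_n]$, and iteration $n$ uses exactly $k+1$ function values.*

*Proof.* The algorithm commutes with translations and is unchanged when $f$ is multiplied by a nonzero constant. So let $x_*=0$ and $f'(0)=1$.

We examine iteration $n$. The symbols $O$ and $o$ refer to $n\to\infty$. Since $k$ is fixed, the inductions below involve only finitely many implied constants. Every point of $[a_n,b_n]$ has modulus at most $\varepsilon_n$, and $|d_n|\le\varepsilon_{n-1}$, so all stored points tend to $0$. By (4), the second and third divided differences below are $O(1)$, and uniformly for $x\in[p,q]$,

$$\begin{gathered}f(x)=(1+o(1))\,x,\qquad f[p,q]=1+o(1),\\ P'(x)=f[p,q]+A(2x-p-q)=1+o(1).\end{gathered} \tag{5}$$

*The interpolation stages.* Put $c_0=d_n$. We claim that

$$c_j=O(\delta_j),\qquad\text{where }\delta_j=\varepsilon_n^{2j}\varepsilon_{n-1},\quad j=0,\ldots,k. \tag{6}$$

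This holds for $j=0$. Assume it for $j-1$. At the start of stage $j$ the stored points are $c_{j-1}$ and two points of $[a_n,b_n]$, so $pqd=O(\delta_j)$. Since $P$ has degree at most two, $rP'(r)-P(r)=Ar^2-P(0)$, and (3) gives $P(0)=f[p,q,d,0]\,pqd$. This proves (2), and with (5) we obtain

$$r_i=\frac{A\,r_{i-1}^2-f[p,q,d,0]\,pqd}{P'(r_{i-1})}=O(r_{i-1}^2+\delta_j). \tag{7}$$

As $r_0=O(\varepsilon_n)$ and $\delta_j\to0$, repeated use of (7) gives $r_i=O(\varepsilon_n^{2^i}+\delta_j)$. For $i=j+1$ we have $2^i\ge2j+1$, and $\varepsilon_n^{2j+1}\le\delta_j$. Hence $c_j=r_{j+1}=O(\delta_j)$, which proves (6).

*The secant step.* Now let $p,q$ be as in step 4. By (5),

$$v=u-\frac{2f(u)}{f[p,q]}=-(1+o(1))\,u.$$

Thus, if $n$ is large and step 5 accepts $v$, then $f(u)f(v)<0$ by (5), and the new interval has length $|v-u|$. If step 5 rejects $v$, the new interval has length $(q-p)/2<|v-u|$. Also $|f(u)|\le|f(c_k)|$, because $c_k\in\{p,q\}$. In both cases, therefore, (5) and (6) give

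$$\hat b_n-\hat a_n\le|v-u|\le\frac{2|f(c_k)|}{|f[p,q]|}=O(\varepsilon_n^{2k}\varepsilon_{n-1}). \tag{8}$$

The right side is $o(\varepsilon_n)$, so step 6 does nothing when $n$ is large. The iteration then makes $k+1$ calls of *bracket*, and (8) is the required bound on $\varepsilon_{n+1}$. Since every $\varepsilon_n$ is positive, enlarging $L$ covers the finitely many remaining $n$. □

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\tau_k=k+\sqrt{k^2+1}$. Then $\varepsilon_n=O(\theta^{\tau_k^n})$ for some $\theta\in(0,1)$. Hence the diameters have R-order at least $\tau_k$, and the corresponding efficiency index in the sense of Ostrowski [6] is $I_k=\tau_k^{1/(k+1)}$. In particular,*

$$I_1=\sqrt{1+\sqrt2}=1.5537\ldots,\qquad I_2=\sqrt[3]{2+\sqrt5}=1.6180\ldots.$$

*Proof.* We use the standard induction for such recurrences. The numbers $e_n=L^{1/(2k)}\varepsilon_n$ tend to zero and satisfy $e_{n+1}\le e_n^{2k}e_{n-1}$. Choose $N$ with $e_N,e_{N+1}<1$, and then $\theta\in(0,1)$ such that $e_n\le\theta^{\tau_k^n}$ for $n=N,N+1$. Since $\tau_k^2=2k\tau_k+1$, this inequality extends to all $n\ge N$. □

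## 5. Discussion

The cases $k=1,2$ of Theorem 4.1 and Corollary 4.2 contain Theorems 4.3 and 4.5 and Corollaries 4.4 and 4.6 of [2].

The saving comes from the point at which the remainder (3) is evaluated. At the zero $z$ of $P$, it contains the factor $z-c_{j-1}$. In the second stage this distance between two approximations needs its own estimate, and the Newton iterates must in addition be compared with $z$. At $x_*$, the same factor is $x_*-c_{j-1}$, which is exactly what the induction hypothesis controls. Consequently the paragraph proving (6) replaces all of the following parts of [2]:

- the quantitative Newton estimate, Lemma 2.1(ii);
- both parts of Lemma 4.2, with their estimates (10)–(16);
- the argument from [1] on which estimate (14) rests.

The two other results quoted in that proof, the sign change lemma from [1] and the R-order theorem from [7], have been replaced by direct verifications of a few lines each.

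The proof also explains the numbers of Newton steps. If stage $j$ uses $m_j$ steps instead of $j+1$, we need only $2^{m_j}\ge2j+1$. Theorem 4.1 therefore remains true with

$$m_j=\lceil\log_2(2j+1)\rceil=2,3,3,4,4,4,4,\ldots.$$

The first two values are those chosen in [2].

Finally, it is observed in [2, §6] that $k=2$ maximizes $I_k$. To verify this, let $\varphi=(1+\sqrt5)/2$. Then $\tau_1<\varphi^2$ and $\tau_2=\varphi^3$, while for $k\ge2$,

$$\tau_{k+1}-\tau_k<2<\varphi^k=\varphi^{k+2}-\varphi^{k+1}.$$

Hence $\tau_k<\varphi^{k+1}$, that is, $I_k<I_2$, for every $k\ne2$.
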